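# The Exact Diversity of Semidefinite Detection in Overloaded Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the semidefinite relaxation (SDR) detector for $n$ binary symbols observed through an $m\times n$ real Gaussian channel. Jaldén and Ottersten showed that it has full diversity when $n\le m$. For overloaded channels, where $n>m$, they gave a lower bound and left the true diversity open. We determine the error probability up to constant factors for every $m$ and $n$. With $k$ excess symbols, the detector loses exactly $k(k+1)/4$ orders of diversity once $m\ge (k+1)(k+2)/2$. Below this size there is a window in which the known bound is not tight, and below the window there is an error floor. No amount of randomized rounding changes the diversity. Our converse takes the Lagrangian certificate that has been used to prove exact recovery in binary regression, and uses it to certify wrong solutions.

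## I. Introduction

Least squares over binary vectors is the basic detection problem in multiuser and multiple input multiple output (MIMO) communication. Maximum likelihood (ML) detection is NP-hard. A standard alternative is SDR, which solves the Lagrange dual and rounds the result [3], [4], [5]. On a fading channel, detectors are compared by their *diversity*, the exponent with which the error probability decays in the signal to noise ratio (SNR). With $m$ real observations, ML has diversity $m/2$ for any number of symbols.

The theory of SDR detection includes conditions for tightness [6], [9], [10] and probabilistic bounds on the objective value [7], [8]. Recently, polynomial time detection was shown to reach the ML threshold as the dimension grows [11]. In fixed dimension, the central result is due to Jaldén and Ottersten [2]: SDR has diversity $m/2$ whenever $n\le m$.

Much less is known when there are $k=n-m>0$ excess symbols. The analysis in [2, Sec. VI-A] shows that the diversity is at least
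$$\tfrac12\left(m-\tfrac{k(k+1)}{2}\right), \tag{1}$$
and gives no converse. To our knowledge, it has remained open whether (1) is tight, and no loss relative to ML has been proved for these channels. Regularized lattice reduction keeps full diversity under overload [12], so a loss would be a property of the relaxation itself.

Our starting point is the maximin analysis of Chiprut, Globerson and Wiesel [1]. They read the multipliers off the stationarity equation. They then use the identity $w_i^2=1$ to compare any binary point with the stationary one through the Hessian of the Lagrangian. In [1], this shows that the true vector wins. We apply the same comparison at a *wrong* solution of higher rank. There it shows that the range of the optimal matrix contains no vector with the correct signs.

We obtain three results:

- The order of the error probability for all $m,n$. This settles the overloaded case. For $n\le m$, it strengthens [2] from equal diversity to a bounded ratio with the ML error probability.
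- A converse for every hyperplane rounding, with any number of random trials.
- The same diversity after adding all triangle inequalities, provided $k\ge 36\ln(n+1)$.

The upper bound begins with the outage reduction of [2]. We then replace their covering argument by an estimate of the probability that random points lie on a common quadric. The link between correlation matrices and ellipsoid fitting is known from [13], and our volume estimate follows the approach of [14].

Section II presents the relaxation and its certificate. Section III states the main theorem, and Section IV treats stronger detectors. The longer proofs are in the Appendix.

*Notation.* We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\mathbf 1$ for the all-ones vector, $J=\mathbf 1\mathbf 1^T$, and $e_i$ for a coordinate vector. A correlation matrix is a positive semidefinite matrix with unit diagonal. The positive constants $c,C$, and those implied by $\lesssim$, $\gtrsim$ and $\asymp$, may depend on $m,n$ but not on the noise level.

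## II. Maximin relaxation with binary constraints

The observations are
$$y=Hw^*+\sigma\zeta .$$
Here $w^*$ is uniform on $\{\pm1\}^n$, and $H\in\mathbb R^{m\times n}$ and $\zeta\in\mathbb R^m$ have standard Gaussian entries. All of these are independent. A detector knows $H$ and $y$. It has diversity $\alpha/2$ if its error probability is $\sigma^{\alpha+o(1)}$ as $\sigma\to0$. For ML, the usual pairwise bounds give $P_{\rm ML}\asymp\sigma^m$.

Let $A=[-y,\,H]$, with columns indexed by $0,\dots,n$. ML minimizes $\|Ax\|^2$ subject to $x_i^2=1$, and its Lagrangian is
$$\mathcal L(x,z)=\|Ax\|^2+x^T\mathrm{diag}(z)x-\mathbf 1^Tz .$$
By semidefinite duality, the maximin value $\max_z\inf_x\mathcal L$ equals
$$\nu^2=\min\{\langle A^TA,X\rangle:\ X\text{ a correlation matrix}\}. \tag{2}$$

The next proposition is the certificate of [1], [6], written for solutions of any rank.

**Proposition II.1 (Lagrangian certificate).** There is a vector $z$ such that $S=A^TA+\mathrm{diag}(z)$ satisfies, for every optimal $X$,
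$$S\succeq0,\qquad SX=0,\qquad \mathbf 1^Tz=-\nu^2,\qquad \|z\|\le\|A\|\nu .$$
Moreover, for every binary $x$ and every $u$ in the range of $X$,
$$\|Ax\|^2-\nu^2=(x-u)^TS(x-u). \tag{3}$$

*Proof.* Both (2) and its dual are strictly feasible, which gives the first three properties. Write $X=VV^T$. Then $\mathrm{diag}(z)V=-A^TAV$. The rows of $V$ are unit vectors and $\|AV\|=\nu$, so $\|z\|\le\|A\|\nu$. Finally, $x^TSx=\|Ax\|^2+\mathbf 1^Tz$ and $Su=0$. ∎

**Definition II.2 (Rounding).** A *hyperplane rounding* of $X$ picks $u$ in the range of $X$ and returns $\hat w_i=\mathrm{sign}(u_0u_i)$. A zero counts as an error. *Column rounding* takes $u=Xe_0$, so that $\hat w_i=\mathrm{sign}(X_{0i})$.

Column rounding is the detector analyzed in [2]. The dominant eigenvector and the random choice $u\sim\mathcal N(0,X)$ are also hyperplane roundings.

**Definition II.3 (Blocked solution).** Put $w_0^*=1$. A matrix $X$ is *blocked* if it annihilates $(\mu_iw_i^*)_{i=0}^n$ for some $\mu\ge0$ with $\mu_0>0$.

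Every hyperplane rounding of a blocked matrix is wrong, because $\sum_i\mu_iw_i^*u_i=0$ throughout its range.

## III. Overloaded binary detection

Let $P(\sigma)$ be the probability that column rounding fails for some optimal solution of (2). Set
$$k=n-m,\qquad N=\frac{k(k+1)}2,$$
and
$$\alpha=\begin{cases}
m, & k\le0,\\
0, & k\ge1,\ \ m<N,\\
m-N+1, & k\ge1,\ \ N\le m\le N+k,\\
m-N, & k\ge1,\ \ m>N+k.
\end{cases} \tag{4}$$

**Theorem III.1 (Error probability).** As $\sigma\to0$,
$$P(\sigma)\asymp\begin{cases}\sigma^{\alpha}\ln(1/\sigma), & k\ge1\text{ and }m=N+k,\\ \sigma^\alpha, &\text{otherwise.}\end{cases}$$
If $\alpha>0$, the same estimate holds for every rule that selects an optimal solution. If $\alpha=0$, the error floor also occurs when the analytic center of the optimal set is selected.

The analytic center is the optimal matrix of maximal rank with the largest product of nonzero eigenvalues. It is the selection associated with interior point methods.

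**Corollary III.2.** The SDR detector has diversity $\alpha/2$. In particular:

1. For $k\ge1$, the bound (1) is exact when $m>N+k$. It is too small by exactly $1/2$ when $N\le m\le N+k$.
2. SDR has full diversity if and only if $n\le m$ or $(m,n)\in\{(1,2),(2,3)\}$.
3. The ratio $P/P_{\rm ML}$ stays bounded if and only if $n\le m$ or $(m,n)=(1,2)$.
4. $P(\sigma)\to0$ if and only if $n\le m+(\sqrt{8m+1}-1)/2$.

Table I lists the exponents of small systems. A single excess symbol already costs diversity when $m\ge3$.

**Table I.** The exponent $\alpha$. An asterisk marks the logarithmic factor.

| $m$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|---|
| $k\le0$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
| $k=1$ | 1 | 2* | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
| $k=2$ | 0 | 0 | 1 | 2 | 3* | 3 | 4 | 5 | 6 | 7 |
| $k=3$ | 0 | 0 | 0 | 0 | 0 | 1 | 2 | 3 | 4* | 4 |

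A dimension count explains (4). The channel is within $\sigma$ of having an $r$-dimensional kernel with probability about $\sigma^{r(r-k)}$. The rows of a kernel basis, together with the origin, are $n+1$ points in $\mathbb R^r$. A wrong solution appears when these points lie near an ellipsoid, and an ellipsoid has $r(r+3)/2$ parameters. This suggests the exponent
$$\alpha_r=r(r-k)+\max(p_r,0),\qquad p_r=n+1-\frac{r(r+3)}2 . \tag{5}$$
For $k\ge1$, the minimum is attained at $r=k$ or $r=k+1$. The proof must also control singular values at all intermediate scales, which produce the logarithm. It must then show that the detector really prefers the wrong solution.

## IV. Stronger rounding and tighter constraints

In practice, one draws many hyperplane roundings and keeps the candidate with the smallest residual. The next theorem shows that this cannot recover the lost diversity.

**Theorem IV.1 (Blocked solutions).** Let $k\ge1$. If $m\ge N$, then with probability $\gtrsim\sigma^\alpha$ every optimal solution of (2) is blocked. If $m<N$, then with probability $\gtrsim1$ some optimal solution is blocked.

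**Corollary IV.2.** Let $\alpha>0$. Dominant eigenvector rounding has diversity $\alpha/2$. So does the best of any list of hyperplane roundings that includes column rounding, even if the list contains all of them.

*Proof.* The error probability is $\gtrsim\sigma^\alpha$, by Theorem IV.1 when $k\ge1$ and by optimality of ML otherwise. The upper bound in the Appendix covers the event that $w_i^*w_j^*X_{ij}\le0$ for some $i,j$. Outside this event the dominant eigenvector has the correct signs, by the Perron–Frobenius theorem. The list detector fails only if column rounding or ML fails, and $\alpha\le m$. ∎

Another common improvement is to impose the triangle inequalities
$$1+\varepsilon_i\varepsilon_jX_{ij}+\varepsilon_j\varepsilon_lX_{jl}+\varepsilon_i\varepsilon_lX_{il}\ge0$$
for all distinct $i,j,l$ and all signs $\varepsilon$.

**Theorem IV.3 (Triangle inequalities).** Suppose $k\ge36\ln(n+1)$. After these inequalities are added to (2), we still have $P(\sigma)=\sigma^{\alpha+o(1)}$.

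All of these results extend beyond independent entries. The proofs use only that the density of $H$ is at most $Ce^{-c\|H\|^2}$ and is bounded below on bounded sets. They therefore cover Gaussian channels with any mean and any nonsingular covariance. Binary signaling over a complex Rayleigh channel is covered by taking $m$ to be twice the number of receive antennas.

## V. Discussion

We have shown that the diversity loss of SDR grows quadratically with the overload, and that the detector supports only about $\sqrt{2m}$ excess symbols without an error floor. The loss comes from optimal solutions of rank $k$ or $k+1$ whose range misses the correct orthant.

Our estimates concern fixed dimensions and high SNR, and we have not quantified the constants. The floor may be very low in a large system. When $m<N$, we proved the floor for the worst optimal solution and for the analytic center, but not for every selection rule. The logarithmic lower bound is proved for column rounding only. It would be interesting to find how much overload each level of the sum of squares hierarchy can support with full diversity.

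## Appendix

Flipping the signs of columns lets us assume $w^*=\mathbf 1$. Then $A\mathbf 1=-\sigma\zeta$.

### A. Proof for Theorem III.1: upper bound

**Reduction to the channel.** Call a matrix $B$ *wide* if its rows are $v_1-v_0,\dots,v_n-v_0$, for unit vectors $v_0,\dots,v_n\in\mathbb R^{n+1}$ of which some two have a nonpositive inner product. A wide matrix has $1\le\|B\|\le2\sqrt n$. Define
$$Q(\epsilon)=\Pr\{\|HB\|\le\epsilon\text{ for some wide }B\}.$$

Suppose an optimal $X=VV^T$ has a nonpositive entry. The rows of $V$ define a wide $B$, and $AV=HB-\sigma\zeta v_0^T$. Since $J$ is feasible, $\|AV\|\le\sigma\|\zeta\|$. Hence $\|HB\|\le2\sigma\|\zeta\|$, and the probability of a nonpositive entry is at most $\mathbb E\,Q(2\sigma\|\zeta\|)$.

It therefore suffices to prove $Q(\epsilon)\lesssim\epsilon^\alpha$, with an extra factor $\ln(2+1/\epsilon)$ when $k\ge1$ and $m=N+k$. This is trivial for $\epsilon>1/2$, so assume $\epsilon\le1/2$.

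Write $H^TH=O\,\mathrm{diag}(s_1^2,\dots,s_n^2)\,O^T$ with $0\le s_1\le\dots\le s_n$. We may take $O$ to be Haar distributed and independent of $s$. Put $t_0=1$ and $t_j=\min(1,\epsilon/s_j)$, with $t_j=1$ if $s_j=0$. Let
$$\mathcal P=\{(a,b):0\le a\le b\le n,\ b\ge1\}.$$

**Lemma A.1.** Given $s$, the event defining $Q(\epsilon)$ is empty unless $s_1\le\epsilon$. Its conditional probability is
$$\lesssim\max_{\mathcal I\subset\mathcal P,\ |\mathcal I|=n+1}\ \prod_{(a,b)\in \mathcal I}t_at_b .$$

We use three standard facts about semialgebraic sets [15, Chs. 3, 6, 7].

- A semialgebraic family of nonempty sets has a semialgebraic selection.
- A semialgebraic map on $\Omega\subset\mathbb R^n$ is $C^1$ on an open subset of $\mathbb R^n$ that has full measure in $\Omega$.
- The members of a semialgebraic family have a uniformly bounded number of connected components.

*Proof.* The first claim follows from $\|B\|\ge1$. On the event, row $j$ of $O^TB$ has norm at most $2\sqrt n\,t_j$.

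Let $T$ be the upper triangular QR factor, with positive diagonal, of an independent $n\times n$ Gaussian matrix. Then $L=OT$ is standard Gaussian. With probability at least $1/2$, independently of $O$, we have $\|T\|,\|T^{-1}\|\le C$. We impose this condition at the cost of a factor two. Then $\|L\|\le C$, and $B=LR$ with $R=T^{-1}O^TB$. Since $T^{-1}$ is upper triangular and $t_j$ is nonincreasing, row $j$ of $R$ has norm at most $Ct_j$.

Let $l_1,\dots,l_n$ be the rows of $L$, and let $l_0=0$. Then $v_i=v_0+R^Tl_i$. With $x_0=1$, consider the polynomial
$$q_\theta(x)=\|v_0+R^Tx\|^2-1=\sum_{(a,b)\in\mathcal P}\theta_{ab}x_ax_b,\qquad x\in\mathbb R^n .$$
It vanishes at every $l_i$, and $|\theta_{ab}|\le Ct_at_b$. Also
$$(l_i-l_j)^T\nabla q_\theta(l_i)=\|v_i-v_j\|^2 .$$
Since $B$ is wide, for each $i$ some $j$ makes the right side at least $1/2$. Thus $\|\nabla q_\theta(l_i)\|\ge c$, and $\max|\theta_{ab}|\asymp1$.

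Divide $\theta$ by an entry of largest modulus. We obtain a pair $\pi=(a_0,b_0)$ with $t_{a_0}t_{b_0}\ge c$, and coordinates $j(1),\dots,j(n)$, such that
$$\theta_\pi=1,\quad|\theta_{ab}|\le Ct_at_b,\quad q_\theta(l_i)=0,\quad|\partial_{j(i)}q_\theta(l_i)|\ge c\quad(1\le i\le n). \tag{6}$$
There are finitely many choices of $\pi$ and $j(\cdot)$, so fix one.

Freeze all entries of $L$ except $\xi_i=L_{i,j(i)}$. Let $\Omega$ be the set of $\xi\in\mathbb R^n$ for which $\|L\|\le C$ and (6) has a solution. Select a solution $\theta(\xi)$ that is semialgebraic jointly in $\xi$, the frozen entries and $t$. Almost everywhere on $\Omega$, differentiating the equations in (6) gives
$$\Lambda+\Psi\,\frac{\partial\theta}{\partial\xi}=0 .$$
Here $\Lambda$ is diagonal with $|\Lambda_{ii}|\ge c$, and the entries of $\Psi$ are bounded monomials in $L$. Since $\theta_\pi$ is constant, the Cauchy–Binet formula gives
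$$1\lesssim\sum_{|\mathcal I|=n,\ \pi\notin \mathcal I}\left|\det\frac{\partial\theta_{\mathcal I}}{\partial\xi}\right| .$$

A point at which one of these determinants is nonzero is isolated in its fiber under $\theta_{\mathcal I}$. Each fiber has a uniformly bounded number of isolated points. By the area formula, the integral of the absolute determinant over $\Omega$ is at most a constant times the volume of the box containing $\theta_{\mathcal I}(\Omega)$. Therefore
$$\mathrm{vol}(\Omega)\lesssim\sum_{|\mathcal I|=n,\ \pi\notin \mathcal I}\ \prod_{(a,b)\in \mathcal I}t_at_b .$$
Adding $\pi$ to $\mathcal I$ changes each product by a bounded factor. Integrating over the frozen entries, which lie in a bounded set, proves the lemma. ∎

**Integration over the singular values.** Put $k_0=\max(k,1)$ and $\omega_j=2j-1-k$. We first note that
$$\alpha_r\ge\alpha\qquad(r\ge k_0). \tag{7}$$
Indeed, $r(r-k)+p_r=m+\frac12(r-1)(r-2k-2)$. For $k\le0$ this is at least $m$. For $k\ge1$ we have $\alpha_k=\max(m-N+1,0)$, and $\alpha_r\ge\max(k+1,m-N)$ for $r>k$. Both are at least $\alpha$.

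The ordered nonzero singular values have density [16]
$$c\prod_js_j^{|k|}e^{-s_j^2/2}\prod_{i<j}(s_j^2-s_i^2)\ \lesssim\ \prod_js_j^{\omega_j-1}e^{-s_j^2/2}.$$
For integers $d\ge0$ and $\omega\ge1$,
$$\int_0^\infty\min(1,\epsilon/s)^d\,s^{\omega-1}e^{-s^2/2}\,ds\lesssim\epsilon^{\min(d,\omega)}, \tag{8}$$
with an extra factor $\ln(1/\epsilon)$ if $d=\omega$.

Write a product in Lemma A.1 as $\prod_{j\ge1}t_j^{d_j}$. Relabeling $1,\dots,n$ so that $d_1\ge\dots\ge d_n$ can only increase it, so we consider only such sets $\mathcal I$. If $k\le0$, the restriction $s_1\le\epsilon$ contributes $\epsilon^{1-k}$. Apply (8) to each $j>k_0$, dropping the ordering of the $s_j$. The resulting exponent is
$$E=k_0(k_0-k)+\sum_{j>k_0}\min(d_j,\omega_j).$$

Let $r$ be the largest index above $k_0$ with $d_r\ge\omega_r$, or let $r=k_0$ if there is none. At most $r(r+3)/2$ pairs have $b\le r$. Hence
$$E=r(r-k)+\sum_{j>r}d_j\ \ge\ \alpha_r\ \ge\ \alpha .$$

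Since $\omega_j$ is strictly increasing, there is at most one logarithm, and it requires $r>k_0$ and $d_r=\omega_r$. It is harmless if $E>\alpha$. Suppose it occurs with $E=\alpha$. Then
$$\alpha=(r-1)(r-1-k)+\sum_{j\ge r}d_j ,$$
and (7) gives $0<\sum_{j\ge r}d_j\le p_{r-1}$.

At least $p_{r-1}$ pairs of $\mathcal I$ have $b\ge r$. Each contributes one to this sum, or two if $a\ge r$. So equality holds, and no pair has $a\ge r$. It follows that $2r-1-k=d_r\le r$. As $r>k_0$, this forces $k\ge1$ and $r=k+1$. Consequently
$$\alpha=p_k=m-N+1\ge d_r=k+1 .$$
By (4), this happens only for $m=N+k$. The upper bound follows. ∎

### B. Reference configurations

The lower bounds construct sets of matrices $A$ on which the detector fails. Since $A\mathbf 1=-\sigma\zeta$, every measurable set $\mathcal A\subset\{\|A\|\le C,\ \|A\mathbf 1\|\le C\sigma\}$ satisfies
$$\Pr\{A\in\mathcal A\}\gtrsim\sigma^{-m}\,\mathrm{vol}(\mathcal A). \tag{9}$$

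Fix $r\ge1$, and put $\ell=n-r$ and $N_r=r(r+1)/2$. Among symmetric matrices indexed by $0,\dots,r$, define
$$M_\lambda=(1-\lambda)J+\lambda I,\qquad\lambda_*=1+1/r,\qquad M_*=M_{\lambda_*}.$$
The matrix $M_\lambda$ has eigenvalue $r(\lambda_*-\lambda)$ on $\mathbf 1$ and eigenvalue $\lambda$ on $\mathbf 1^\perp$. Thus $M_*$ is the Gram matrix of a regular simplex.

If the leading $(r+1)\times(r+1)$ block of a feasible $X$ is *singular and close enough to $M_*$*, then $X$ is blocked. Indeed, that block has a positive null vector, and padding it with zeros gives a null vector of $X$.

Let $\mathcal D$ be the space of symmetric matrices with zero diagonal whose entries sum to zero. It has dimension $N_r-1$. Every symmetric matrix with unit diagonal is uniquely $M_\lambda+D$ with $D\in\mathcal D$. For $G\in\mathbb R^{\ell\times(r+1)}$ with rows $g_j$, put
$$\Phi_G(M)=(g_j^TMg_j)_{j=1}^\ell,\qquad\beta=G\mathbf 1-\mathbf 1,\qquad W=\begin{bmatrix}I\\G\end{bmatrix}.$$

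We write a feasible $X=VV^T$ as
$$V=\begin{bmatrix}V_0\\GV_0+\Xi\end{bmatrix},\qquad M=V_0V_0^T .$$
The rows of $V$ are unit vectors, so for bounded $G$,
$$\|\Phi_G(M)-\mathbf 1\|\le C\|\Xi\| . \tag{10}$$
Conversely, let $M=V_0V_0^T$ be any correlation matrix. Normalizing the rows of $GV_0$ gives a feasible point with
$$\|\Xi\|\le\|\Phi_G(M)-\mathbf 1\| . \tag{11}$$

Let $\mathbb S=\{g:\mathbf 1^Tg=1=\|g\|\}$. Call $G^\circ$ a *reference matrix* if its rows lie in $\mathbb S$ and the first $\min(\ell,N_r-1)$ components of $\Phi_{G^\circ}$ are linearly independent on $\mathcal D$. Then $\Phi_{G^\circ}(M_\lambda)=\mathbf 1$ for all $\lambda$.

For $r=1$ the independence condition is empty. For $r\ge2$, independent uniform rows satisfy it almost surely. To see this, note that a quadratic polynomial on the hyperplane $\mathbf 1^Tg=1$ that vanishes on $\mathbb S$ is a multiple of $1-\|g\|^2=g^T(J-I)g$. Since $J-I\notin\mathcal D$, the form of a nonzero $D\in\mathcal D$ vanishes only on a null subset of $\mathbb S$. Each new row therefore lowers the dimension of the common kernel, until that kernel is zero.

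**Lemma B.1 (Volume).** Let $\ell\ge N_r-1$. For every small $\kappa>0$ there is $\kappa'>0$ with the following property. Take $\lambda\in[1,3]$, $0<h\le\rho\le\kappa'$, and a measurable $\mathcal T\subset\{\|\beta\|\le\kappa'\}$. Let $\mathcal G(\lambda,\rho,h,\mathcal T)$ be the set of $G$ such that
$$\|G-G^\circ\|\le\kappa,\qquad\beta\in\mathcal T,\qquad\|\Phi_G(\tilde M)-\mathbf 1\|\le h$$
for some *witness* $\tilde M=M_\lambda+D$ with $D\in\mathcal D$ and $\|D\|\le\rho$. Then
$$\mathrm{vol}(\mathcal G)\ge c_\kappa\,\rho^{N_r-1}h^{\ell-N_r+1}\,\mathrm{vol}(\mathcal T).$$

*Proof.* Fix $\tilde M$ and consider the map $G\mapsto(\beta,\Phi_G(\tilde M)-\mathbf 1)$. When $D=0$, it vanishes at $G^\circ$. It is a submersion there, because the two gradients for row $j$ are $\mathbf 1$ and $2(1-\lambda)\mathbf 1+2\lambda g_j^\circ$, and $g^\circ_j$ is not parallel to $\mathbf 1$.

Complete this map to local coordinates and apply the inverse function theorem, uniformly for $\lambda\in[1,3]$ and small $D$. The matrices $G$ with witness $\tilde M$ then have volume at least $c_\kappa h^\ell\,\mathrm{vol}(\mathcal T)$.

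For small $\kappa$ we have $\|\Phi_G(D)\|\ge c\|D\|$ on $\mathcal D$. Hence witnesses more than $Ch$ apart give disjoint sets. We can choose $\gtrsim(\rho/h)^{N_r-1}$ such witnesses. ∎

**Lemma B.2 (Rigidity).** Let $\ell\ge N_r$. Define $f^\circ\in\mathbb R^\ell$ by $f^\circ_j=0$ for $j<N_r$ and $f_j^\circ=1$ otherwise. Let $\kappa$ be small and $0<t\le\kappa$. Let $\tilde M=M_\lambda+D$ with $\lambda\in[1,3]$, $D\in\mathcal D$ and $\|D\|\le1$. Suppose
$$\|G-G^\circ\|\le\kappa,\qquad\|\beta-tf^\circ\|\le\kappa t,\qquad\|\Phi_G(\tilde M)-\mathbf 1\|\le\kappa t .$$
Then every symmetric $M$ with unit diagonal satisfies
$$\|M-\tilde M\|\le(C/t)\,\|\Phi_G(M-\tilde M)\| .$$

*Proof.* Write $M-\tilde M=\tau(J-\tilde M)+D'$ with $D'\in\mathcal D$. Since $\Phi_G(J)_j=(1+\beta_j)^2$,
$$\Phi_G(M-\tilde M)=2\tau tf^\circ+\Phi_{G^\circ}(D')+O\big(\kappa(|\tau|t+\|D'\|)\big).$$
The map $(a,D')\mapsto2af^\circ+\Phi_{G^\circ}(D')$ is injective, because its first $N_r-1$ components determine $D'$. For small $\kappa$, this gives $|\tau|t+\|D'\|\le C\|\Phi_G(M-\tilde M)\|$. ∎

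In the constructions below we fix $G^\circ$, then a small $\kappa$, then a small $\eta$, and finally let $\sigma\to0$. The constants $c,C$ do not depend on $\eta$. The constants in the probability bounds may.

### C. Proof for Theorem IV.1

**Case 1: $m>N+k$.** Take $r=k+1$, so that $\ell=m-1\ge N_r-1$. Let
$$A=\Gamma\begin{bmatrix}\sigma a^T&0\\-G&I\end{bmatrix},\qquad\Gamma=[e_1,\Gamma'],$$
where
$$\|\Gamma-I\|\le\eta,\qquad\|a-\mathbf 1\|\le\eta,\qquad G\in\mathcal G\big(\lambda_*-\eta^2,\ \eta^2,\ \eta\sigma,\ \{\|\beta\|\le\eta\sigma\}\big).$$
Then $\sigma\le\|A\mathbf 1\|\le C\sigma$. The map $(\Gamma',a,G)\mapsto A$ is injective, with Jacobian $\asymp\sigma^{r+1}$. By (9) and Lemma B.1, these matrices have probability
$$\gtrsim\sigma^{-m}\,\sigma^{r+1}\,\sigma^{\ell-N_r+1}\,\sigma^\ell=\sigma^{m-N}.$$

The cost of a feasible point is comparable to $\sigma^2a^TMa+\|\Xi\|^2$. The witness $\tilde M$ is a correlation matrix with $a^T\tilde Ma\le C\eta^2$. By (11), $\nu\le C\eta\sigma$.

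Now let $X$ be optimal, with leading block $M=M_{\lambda'}+D'$. The cost bound gives $0\le\mathbf 1^TM\mathbf 1\le C\eta^2$, so $|\lambda'-\lambda_*|\le C\eta^2$. By (10), $\|\Phi_G(M-\tilde M)\|\le C\eta\sigma$. Since $\Phi_G$ is uniformly injective on $\mathcal D$, we get $\|M-M_*\|\le C\eta$.

It remains to show that $M$ is singular. Otherwise, the range of $X$ contains a vector $u=(\mathbf 1,u')$. Let $z'$ be the last $\ell$ multipliers in Proposition II.1. The last $\ell$ equations in $Su=0$ read
$$\Gamma'^T\Gamma'(u'-G\mathbf 1)=-\mathrm{diag}(z')u'-\sigma(a^T\mathbf 1)\,\Gamma'^Te_1 .$$
We have $\|z\|\le C\eta\sigma$ and $\|\Gamma'^Te_1\|\le\eta$. Hence $\|u'-G\mathbf 1\|\le C\eta\sigma$, and so $\|u-\mathbf 1\|\le C\eta\sigma$. The identity (3) now gives
$$\sigma^2\le\|A\mathbf 1\|^2=\nu^2+(\mathbf 1-u)^TS(\mathbf 1-u)\le C\eta^2\sigma^2 .$$
This is impossible for small $\eta$. So $X$ is blocked.

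**Case 2: $N\le m\le N+k$.** Take $r=k$ and $\ell=m$. Let $A=\Gamma[-G,\,I]$, where $\|\Gamma-I\|\le1/2$ and
$$G\in\mathcal G\big(\lambda_*+\eta,\ \eta,\ \eta^2\sigma,\ \{\|\beta-\sigma f^\circ\|\le\kappa\sigma\}\big).$$
The map $(\Gamma,G)\mapsto A$ is injective, with Jacobian $|\det\Gamma|^{k+1}$, and $A\mathbf 1=-\Gamma\beta$. By (9) and Lemma B.1, these matrices have probability $\gtrsim\sigma^{m-N+1}$.

Let $X$ be optimal, with leading block $M$. Here $AV=\Gamma\Xi$. By (10) and Lemma B.2 with $t=\sigma$,
$$\|M-\tilde M\|\le C(\nu/\sigma+\eta^2). \tag{12}$$
We have $\mathbf 1^T\tilde M\mathbf 1=-r(r+1)\eta$, while $M\succeq0$. Thus (12) forces
$$\nu\ge c\eta\sigma . \tag{13}$$

In the other direction, consider $(1-2\eta)\tilde M+2\eta J$. It has the form $M_{\lambda'}+D'$ with $1/2\le\lambda'\le\lambda_*-\eta$ and $\|D'\|\le\eta$, so it is a correlation matrix. Its image under $\Phi_G$ is within $C\eta\sigma$ of $\mathbf 1$. By (11), $\nu\le C\eta\sigma$. Then (12) gives $\|M-M_*\|\le C\eta$.

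Suppose that $M$ is invertible. The range of $X$ then contains the columns of a matrix $U=\left[\begin{smallmatrix}I\\U'\end{smallmatrix}\right]$. The last $m$ rows of $SU=0$ read
$$\Gamma^T\Gamma(U'-G)=-\mathrm{diag}(z')U'.$$
Since $\|z\|\le C\nu$, this gives $\|U-W\|\le C\nu$. Using $AW=0$ and $SU=0$, we obtain the matrix form of (3):
$$K:=W^T\mathrm{diag}(z)W=(W-U)^TS(W-U).$$
Thus $0\preceq K\preceq C\nu^2I$. Also $\tilde M\succeq-C\eta I$, and the diagonal of $W\tilde MW^T$ is within $\eta^2\sigma$ of $\mathbf 1$. Therefore
$$-C\eta\nu^2\le\langle K,\tilde M\rangle\le\mathbf 1^Tz+\eta^2\sigma\|z\|\le-\nu^2+C\eta^2\sigma\nu .$$
For small $\eta$ this gives $\nu\le C\eta^2\sigma$, which contradicts (13). So $M$ is singular and $X$ is blocked.

**Case 3: $m<N$.** Again take $r=k$ and $A=\Gamma[-G,\,I]$ with $\|\Gamma-I\|\le1/2$. Require only $\|G-G^\circ\|\le\kappa$ and $\|\beta\|\le\sigma$. By (9), these matrices have probability $\gtrsim1$.

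On symmetric matrices with unit diagonal, consider the map
$$M\mapsto\big(\Phi_G(M)-\mathbf 1,\ \lambda_{\min}(M)\big).$$
It is smooth near $M_*$, and for $G=G^\circ$ it vanishes at $M_*$. Its derivative there is onto. Indeed, $\mathcal D$ is mapped onto $\mathbb R^m\times\{0\}$, and the derivative along $M_\lambda$ is $(0,-r)$.

For small $\kappa$, the implicit function theorem gives a singular correlation matrix $M$ near $M_*$ with $\Phi_G(M)=\mathbf 1$. Then $WMW^T$ is feasible, has cost zero, and is blocked. ∎

### D. Proof for Theorem III.1: lower bound

For $k\le0$, every detector has error probability at least $P_{\rm ML}\gtrsim\sigma^m$. For $k\ge1$, Theorem IV.1 gives the bound $\sigma^\alpha$. Two claims remain.

**The analytic center when $m<N$.** Here $k\ge2$, so in Case 3 we can choose $g_1^\circ$ to have a negative entry in position $0$. The optimal set consists of the matrices $WMW^T$, where $M$ is a correlation matrix with $\Phi_G(M)=\mathbf 1$.

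We have $\Phi_{G^\circ}(I)=\mathbf 1$, and $\Phi_{G^\circ}$ maps $\mathcal D$ onto $\mathbb R^m$. Hence some admissible $M$ tends to $I$ as $G\to G^\circ$. The analytic center maximizes $\det M$, and $I$ is the unique correlation matrix of maximal determinant. So the leading block of the analytic center also tends to $I$. For small $\kappa$, we get $X_{0,k+1}=(Mg_1)_0<0$, which is an error.

**The logarithm when $m=N+k$.** Take $r=k$ and $\lambda=(1+\lambda_*)/2$. Then $M_\lambda\succ0$, and its off-diagonal entries equal $-1/(2k)$. Choose the last $k+1$ rows of $G^\circ$ to be the coordinate vectors.

Let $s\in[\sqrt\sigma,1]$ and $t=\sigma/s$. Let $f\in\mathbb R^m$ satisfy $f_m=1$ and $\|f-f^\circ\|\le\eta$. Define $\Gamma$ through its first $m-1$ columns $\Gamma'$ and the conditions
$$\|[\Gamma',e_m]-I\|\le1/2,\qquad\Gamma f=se_m .$$
The map $(\Gamma',f,s)\mapsto\Gamma$ is injective, with Jacobian $\asymp1$. Both $|\det\Gamma|$ and the smallest singular value of $\Gamma$ are $\asymp s$.

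Set $A=\Gamma[-G,\,I]$ with $G\in\mathcal G(\lambda,\eta,\eta t,\mathcal T)$, where
$$\mathcal T=\{\beta:\ |\beta_m-t|\le\eta t,\ \ \|\beta-\beta_mf\|\le\eta\sigma\}.$$
Then $\|A\mathbf 1\|=\|\Gamma\beta\|\le C\sigma$ and $\mathrm{vol}(\mathcal T)\asymp t\sigma^{m-1}$. By (9) and Lemma B.1, these matrices have probability
$$\gtrsim\sigma^{-m}\int_{\sqrt\sigma}^1s^{k+1}\,t^{k+1}\,t\sigma^{m-1}\,ds=\tfrac12\sigma^{k+1}\ln(1/\sigma).$$

We show that column rounding fails on all of them. Consider the map
$$(D',x)\mapsto\Phi_{G+fx^T}(\tilde M+D')-\mathbf 1$$
from $\mathcal D\times\mathbb R^{k+1}$ to $\mathbb R^m$. Both spaces have dimension $m$. At the reference values $(G,f,\tilde M)=(G^\circ,f^\circ,M_\lambda)$, its derivative at the origin has components
$$g_j^{\circ T}D'g_j^\circ+2f_j^\circ\,g_j^{\circ T}M_\lambda x .$$
This derivative is invertible: the first $N-1$ components determine $D'$, and the others determine $x$.

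The value of the map at the origin has norm at most $\eta t$. For small $\kappa$ and $\eta$, the inverse function theorem gives a zero with $\|D'\|+\|x\|\le C\eta t$. The matrix $\tilde M+D'$ is positive definite, so we can write it as $V_0V_0^T$. Taking $\Xi=fx^TV_0$ gives a feasible point with $AV=se_mx^TV_0$. Hence $\nu\le C\eta\sigma$.

Every optimal solution therefore has $\|\Xi\|\le C\nu/s\le C\eta t$. Since $\sigma\le t$, we also have $\|\beta-tf^\circ\|\le C\eta t$. By (10) and Lemma B.2, its leading block satisfies $\|M-M_\lambda\|\le C\eta$. For small $\eta$ this gives $X_{01}<0$. ∎

### E. Proof for Theorem IV.3

The upper bound used only that the optimum is a correlation matrix and that $J$ is feasible. It therefore still applies.

For the lower bound, draw the rows of $G^\circ$ independently and uniformly from $\mathbb S$. Let $W^\circ=\left[\begin{smallmatrix}I\\G^\circ\end{smallmatrix}\right]$ and $X^\circ=W^\circ M_*W^{\circ T}$. This is the Gram matrix of a regular simplex together with independent uniform unit vectors in $\mathbb R^r$, where $r\ge k$.

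The inner products within the simplex equal $-1/r$. Each other off-diagonal entry has modulus at least $1/3$ with probability at most $2e^{-r/18}$, by the standard spherical cap bound. Since $n(n+1)e^{-k/18}<1$, there is a reference matrix for which all off-diagonal entries of $X^\circ$ have modulus below $1/3$. This $X^\circ$ satisfies every triangle inequality strictly.

The blocked solutions in Section C are arbitrarily close to $X^\circ$ when $\kappa$, $\eta$ and $\sigma$ are small. They remain feasible, and hence optimal, after the inequalities are added. Thus $P(\sigma)\gtrsim\sigma^\alpha$. ∎
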